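# Exact Equilibrium in Large Finite Populations with Randomly Disturbed Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $N$ players who are matched to play a symmetric game. Their payoff disturbances, which are i.i.d. with a positive bounded density, are drawn once and then held fixed. We find the limiting distribution of the number of pure equilibria near each regular rest point of the perturbed best response dynamics. Let $J$ be the derivative of the perturbed best response function at the rest point. In zero sum games, the probability that a pure Nash equilibrium exists and the probability that best response play ever stops both tend to $1/\det(I-J)$. In strictly supermodular games with a unique, regular rest point, the probability of dominance solvability tends to $e^{\operatorname{tr}J}\det(I-J)$.

## 1. Introduction

Payoff disturbances enter models of evolution and learning in two ways. In Blume (1993) and Young (1998), the population is finite and disturbances are redrawn at every decision. In Ellison and Fudenberg (2000) and Ely and Sandholm (2005), each player keeps her disturbance forever, but the population is a continuum. Hofbauer and Sandholm (2001; see also 2002, 2007), henceforth HS, show that both kinds of model are governed by one differential equation, the perturbed best response dynamics. They use it to obtain convergence results for zero sum, interior ESS, potential, and supermodular games.

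In this paper we study the remaining combination, a finite population whose disturbances are permanent. Does such a population ever come to rest, and in how many ways can it do so? Convergence of the differential equation does not settle these questions. One player's switch changes payoffs by an amount of order $1/N$, and the number of players who are that close to indifference is of order one. Exact equilibrium therefore depends on a handful of players, however large the population.

Nevertheless, the answers can often be read from the linearized dynamics. Assume that the disturbances are i.i.d. with a positive bounded density. Let $J$ be the derivative of the perturbed best response function at a rest point, and call the rest point *regular* if $\det(I-J)\ne0$. We prove the following as $N\to\infty$.

- In any game, the number of pure Nash equilibria near a regular rest point converges in distribution, with limiting mean $e^{-\operatorname{tr}J}/|\det(I-J)|$. The rest point need not be stable.
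- In a zero sum game, a pure Nash equilibrium exists with limiting probability $1/\det(I-J)$. With this limiting probability best response play stops by time $4\ln N$, and with the remaining probability it never stops. We also find the limiting law of the set of strategy pairs over which players randomize in equilibrium.
- The same stopping probability applies in games with an interior ESS, provided that players evaluate payoffs at the population state, as they do in HS.
- In a strictly supermodular game with a unique, regular rest point, the $N$-player game is dominance solvable with limiting probability $e^{\operatorname{tr}J}\det(I-J)$. We also find the limiting law of the number of players whose choices dominance leaves undetermined.

For example, in Rock-Paper-Scissors with logit noise level $\varepsilon$, the rest point is globally stable for every $\varepsilon$. Yet a large finite population comes to rest with probability close to $3\varepsilon^2/(1+3\varepsilon^2)$, which is less than three percent when $\varepsilon=0.1$.

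The closest earlier work is in physics. Rosinberg, Tarjus, and Pérez-Reche (2008) count the metastable states of the mean field random field Ising model, which are the pure equilibria of our model for a two strategy coordination game. They find that this number stays finite in the limit, and that such states occur even on the unstable branch. The two strategy coordination case of our counting results should be credited to them. Nontrivial symmetric zero sum games require at least three strategies, and to our knowledge the results for three or more strategies are new.

The literature on large games mostly works at coarser scales. It treats approximate pure equilibria (Kalai (2004), Daskalakis and Papadimitriou (2007)), and laws of large numbers, fluctuations, and large deviations for equilibrium aggregates (Menzel (2016), Lacker and Ramanan (2019)). Pęski (2025) studies permanent disturbances in binary coordination games on networks. Limit laws for the number of pure equilibria are known when payoffs are drawn independently across strategy profiles (Rinott and Scarsini (2000), Amiet, Collevecchio, Scarsini, and Zhong (2021)), but those models retain no underlying game.

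Section 2 presents the model, and Section 3 counts equilibria in arbitrary games. Sections 4 and 5 derive the exact probabilities. Section 6 studies evolution, and Section 7 concludes. Two longer proofs appear in the Appendix.

## 2. The Model

### 2.1 The Perturbed Best Response Dynamics

Fix a payoff matrix $A\in\mathbf R^{n\times n}$ with $n\ge2$. Let $\Delta$ be the simplex, with vertices $e_1,\dots,e_n$, and let $\mathbf R^n_0=\{z:\sum_i z_i=0\}$. We write $|\cdot|$ for the Euclidean norm.

A *bias* $b\in\mathbf R^n$ has i.i.d. components with distribution function $F$. Throughout, their density $f$ is strictly positive and bounded. Let $C_i(a)$ be the probability that $i$ maximizes $a_i+b_i$, and let $\tilde B(x)=C(Ax)$. The perturbed best response dynamics are

$$\text{(P)}\qquad \dot x=\tilde B(x)-x.$$

A *move* is a pair $\alpha=(i,j)$ of distinct strategies, and its direction is $r_\alpha=e_j-e_i$. The move is *upward* if $i<j$ and *downward* otherwise. Let $\mathcal E$ be the set of upward moves. HS (proof of Theorem 2.2) show that $C$ is continuously differentiable, with

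$$DC(a)=\sum_{\alpha\in\mathcal E}d_\alpha(a)\,r_\alpha r_\alpha^T,\qquad d_{(i,j)}(a)=\int f(t-a_i)f(t-a_j)\prod_{h\ne i,j}F(t-a_h)\,dt>0.\tag{1}$$

Let $G_{\alpha\beta}=r_\alpha\cdot Ar_\beta$ for $\alpha,\beta\in\mathcal E$, and let $\kappa=\max|G_{\alpha\beta}|$. The game is *zero sum* if $A^T=-A$. It is (strictly) *supermodular* if every entry of $G$ is positive. If $A$ has an interior ESS, then $z\cdot Az<0$ for all nonzero $z\in\mathbf R^n_0$.

Given a rest point $x^*$, which is necessarily interior, we write $d_\alpha=d_\alpha(Ax^*)$ and $J=DC(Ax^*)A$. Since $J$ maps $\mathbf R^n$ into $\mathbf R^n_0$, the numbers $\operatorname{tr}J$ and $\det(I-J)$ can be computed on either space. An *isolating neighborhood* of $x^*$ is a closed neighborhood in $\Delta$ containing no other rest point. Every regular rest point has one.

### 2.2 The Finite Population

Players $k=1,\dots,N$ draw independent biases $b^k$ once and for all. A *profile* $s$ assigns a vertex $s^k$ to each player. Its *state* $x(s)=\frac1N\sum_k s^k$ lies in $\Delta^N=\Delta\cap\frac1N\mathbf Z^n$. Player $k$ evaluates her strategies using the payoff vector $Ay^k(s)+b^k$, where

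$$y^k(s)=\frac{Nx(s)-\theta s^k}{N-\theta},\qquad\theta\in\{0,1\}.$$

It is convenient to rescale this vector as $u^k(s)=(N-\theta)(Ay^k(s)+b^k)$. Then for any two profiles,

$$u^k(s')-u^k(s)=A(z-\theta\delta^k),\qquad\text{where }\delta^k=s'^k-s^k\text{ and }z=\sum_k\delta^k.\tag{2}$$

Almost surely no $u^k(s)$ has two equal components, and we ignore the exceptional event. We call $s$ an *equilibrium* if every $s^k$ selects the largest component of $u^k(s)$.

When $\theta=1$, players are matched only with others. Equilibria are then the pure Nash equilibria of an $N$-player game of complete information, which we denote by $\Gamma^N$. When $\theta=0$, players respond to the population state, as in Section 5 of HS. These are the clever and simple rules of Sandholm (1998). The difference between them does not vanish as $N$ grows.

## 3. The Number of Equilibria

### 3.1 The Mean

We say that $s$ is *in* $U\subset\Delta$ if $x(s)\in U$, and we let $Z^N(U)$ be the number of equilibria in $U$. For a regular rest point $x^*$, define

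$$\lambda=\frac{e^{-\theta\operatorname{tr}J}}{|\det(I-J)|}.$$

**Theorem 3.1:** *If $U$ is closed and contains no rest point, then $EZ^N(U)\to0$. If $U$ is an isolating neighborhood of a regular rest point, then $EZ^N(U)\to\lambda$.*

The determinant arises from a Gaussian integral. The trace collects $N$ corrections of order $1/N$, one from each player who does not count herself among her opponents.

*Proof:* Let $y_N(x,i)=(Nx-\theta e_i)/(N-\theta)$. Since the biases are independent,

$$EZ^N(U)=\sum_{x\in U\cap\Delta^N}\binom N{Nx}\prod_i\tilde B_i(y_N(x,i))^{Nx_i},\tag{3}$$

where the first factor is a multinomial coefficient. For later use, we evaluate this sum assuming only that $y_N(x,i)\in\Delta$ and that

$$N(y_N(x,i)-x)=v_N(x)-\theta e_i+o(1)\tag{4}$$

uniformly in $x$, where the vectors $v_N(x)$ are uniformly bounded. In the present case $v_N(x)=\theta x$.

Each $\ln\tilde B_i$ is continuously differentiable on $\Delta$. The summand in (3) therefore equals

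$$\left[\binom N{Nx}\prod_i x_i^{Nx_i}\right]\exp\big(-N\psi(x)+\phi_N(x)+o(1)\big)$$

uniformly in $x$, where

$$\psi(x)=\sum_i x_i\ln\frac{x_i}{\tilde B_i(x)},\qquad \phi_N(x)=\sum_i\frac{x_i}{\tilde B_i(x)}\Big(D\tilde B(x)(v_N(x)-\theta e_i)\Big)_i.$$

The bracket is at most one, $\phi_N$ is uniformly bounded, and $\psi(x)\ge\frac12|x-\tilde B(x)|^2$ by Pinsker's inequality. Since there are at most $(N+1)^n$ states, a closed set without rest points contributes exponentially little. This proves the first claim, and allows us to shrink $U$ in the second.

The components of $D\tilde B(x)v$ sum to zero for every $v$. Hence $\phi_N(x)\to-\theta\operatorname{tr}J$ as $x\to x^*$, uniformly in $N$. By Stirling's formula, the bracket is asymptotic to $(2\pi N)^{-(n-1)/2}\prod_i x_i^{-1/2}$ uniformly on $U$. Write $x=x^*+w/\sqrt N$. Then

$$N\psi(x)\to\frac12\sum_i\frac{((I-J)w)_i^2}{x_i^*}$$

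uniformly for bounded $w$. Regularity also gives $N\psi(x)\ge c|w|^2$ on $U$ for some $c>0$. By dominated convergence for the Riemann sums, (3) tends to

$$e^{-\theta\operatorname{tr}J}\int_{\mathbf R^n_0}g((I-J)w)\,dw_1\cdots dw_{n-1},$$

where $g(w)=(2\pi)^{-(n-1)/2}\prod_i(x_i^*)^{-1/2}\exp(-\frac12\sum_i w_i^2/x_i^*)$. This $g$ is the limiting density of a standardized multinomial vector, so it integrates to one. A change of variables yields $\lambda$. ■

### 3.2 The Marginal Players

To obtain more than the mean, we stand at one equilibrium and look for the others. Suppose that $s$ is an equilibrium and that $s^k=e_i$. Player $k$'s *margin* for the move $(i,j)$ is $\mu^k_j=u^k_i(s)-u^k_j(s)>0$.

Small margins are described by the following limit model. For each move $\alpha$, upward or downward, take an independent Poisson process on $(0,\infty)$ with rate $d_\alpha$. A point $\mu$ of this process has *type* $\alpha$, and represents a player with margin $\mu$ for that move. Given a finite set $M$ of points, let $z(M)$ be the sum of the directions of their types. Call $M$ *self-enforcing* if each point $\mu$, of type $\alpha$, satisfies

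$$\mu<r_\alpha\cdot A(z(M)-\theta r_\alpha)\ \text{ if it is in }M,\qquad \mu>r_\alpha\cdot Az(M)\ \text{ if it is not.}\tag{5}$$

Let $K$ be the number of self-enforcing sets. The empty set qualifies, so $K\ge1$.

**Proposition 3.2:** *Let $x^*$ be regular. Then $K$ is almost surely finite, and $x^*$ has an isolating neighborhood $U_0$ with the following property.*

*Let $s_N$ be profiles with $x(s_N)\to x^*$, and condition the biases on $s_N$ being an equilibrium. They can be coupled with the Poisson processes so that, with probability tending to one:*

*(i) The points which belong to self-enforcing sets are assigned to distinct players, each point of type $(i,j)$ going to a player who uses $i$ at $s_N$.*

*(ii) The equilibria in $U_0$ are exactly the profiles obtained from $s_N$ by having the members of a self-enforcing set make their moves.*

Consider any property of an equilibrium in $U_0$ which becomes an event $Q$ of the Poisson model under this correspondence. Then

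$$E\,\#\{\text{equilibria in }U_0\text{ with the property}\}\to\lambda P(Q).\tag{6}$$

To see this, write the left side as a sum of conditional probabilities with weights $P(s\text{ is an equilibrium})$. By Theorem 3.1, the weights concentrate near $x^*$ and their total tends to $\lambda$. Since Proposition 3.2 holds along every sequence, the conditional probabilities are uniformly close to $P(Q)$ when $N$ is large and $x(s)$ is near $x^*$.

**Theorem 3.3:** *Let $U$ be an isolating neighborhood of a regular rest point. Then $Z^N(U)$ is uniformly integrable and converges in distribution, with*

$$P(Z^N(U)=m)\to\frac{\lambda P(K=m)}m\quad(m\ge1),\qquad P(Z^N(U)\ge1)\to\lambda E(1/K)>0.$$

*Proof:* By Theorem 3.1, $E|Z^N(U)-Z^N(U_0)|\to0$, so we may take $U=U_0$. Applying (6) to the property "there are $m$ equilibria in $U_0$" gives $mP(Z^N(U_0)=m)\to\lambda P(K=m)$. The means are bounded, so the sequence is tight and converges in distribution. The limit has mean $\lambda P(K<\infty)=\lambda$. Since this is the limit of the means, the sequence is uniformly integrable. ■

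Thus every regular rest point, stable or not, carries exact equilibria with positive limiting probability. The passage from (6) to $\lambda E(1/K)$ is the harmonic mean formula familiar from Aldous (1989). In the next two sections we obtain probabilities in closed form.

## 4. Zero Sum Games and Games with an Interior ESS

### 4.1 Existence of Pure Equilibrium

In these games, (P) has a unique rest point $x^*$, and it is linearly stable (HS, Theorems 2.1 and 3.2 and Lemma 9). In particular, $\det(I-J)>0$.

**Theorem 4.1:** *Suppose that $A$ is zero sum, or that $A$ has an interior ESS and $\theta=0$. Then almost surely there is at most one equilibrium, and*

$$P(\text{an equilibrium exists})\to\frac1{\det(I-J)}.$$

*Proof:* By (2), any two profiles satisfy

$$\sum_k\delta^k\cdot\big(u^k(s')-u^k(s)\big)=z\cdot Az-\theta\sum_k\delta^k\cdot A\delta^k\le0.\tag{7}$$

If $s$ and $s'$ were distinct equilibria, the left side would be positive. So $Z^N(\Delta)\le1$, and the probability of existence is $EZ^N(\Delta)$, which tends to $\lambda$. Finally, $\theta\operatorname{tr}J=\theta\sum_{\alpha\in\mathcal E}d_\alpha G_{\alpha\alpha}=0$ in both cases. ■

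### 4.2 Mixed Equilibrium in Zero Sum Games

We now describe what replaces the pure equilibrium when it fails to exist. Let $A$ be zero sum. By (1), the nonzero eigenvalues of $J$ are those of $\operatorname{diag}(d)G$, which is similar to a skew-symmetric matrix. Write them as $\pm\mathrm i\omega_1,\dots,\pm\mathrm i\omega_q$. The $\omega_h$ are the frequencies at which the linearized dynamics rotate around $x^*$, and $\det(I-J)=\prod_h(1+\omega_h^2)$.

A mixed profile has *pattern* $T\subset\mathcal E$ if for each $(i,j)\in T$ exactly one player has support $\{i,j\}$, while all remaining players use pure strategies. Let $G_T$ be the principal submatrix of $G$ indexed by $T$, with $\det G_\emptyset=1$.

**Theorem 4.2:** *Let $A$ be zero sum and $\theta=1$. Almost surely, $\Gamma^N$ has exactly one Nash equilibrium, pure or mixed. For each $T\subset\mathcal E$,*

$$P(\text{the Nash equilibrium has pattern }T)\to\frac{\det G_T\,\prod_{\alpha\in T}d_\alpha}{\det(I-J)},\tag{8}$$

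*and these limits sum to one. The number of players who randomize converges in distribution to $2(X_1+\dots+X_q)$, where the $X_h$ are independent Bernoulli variables with means $\omega_h^2/(1+\omega_h^2)$.*

In distribution, each rotating mode of (P) independently contributes either two randomizing players or none. Moreover, $\det G_T\ne0$ requires the directions in $T$ to be linearly independent. The limiting pattern is therefore a forest on the strategy set.

We obtain a lower bound for each pattern by integrating over mixing probabilities, in the spirit of McLennan (2005). The lower bounds sum to one, so no upper bounds are needed.

*Proof:* Uniqueness follows from a standard monotonicity argument. Equation (2) extends to mixed profiles, and (7) holds for them with equality. Hence if $\sigma$ and $\sigma'$ are Nash equilibria under bias profiles $b$ and $b'$, adding the equilibrium inequalities gives

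$$\sum_k(\sigma'^k-\sigma^k)\cdot(b'^k-b^k)\ge0.$$

Fix all bias coordinates but $b^k_i$. As $b^k_i$ varies, the intervals spanned by the equilibrium values of $\sigma^k_i$ have disjoint interiors. All but countably many of them are therefore points. The equilibrium correspondence has a closed graph, so Fubini's theorem yields almost sure uniqueness.

Now fix $T$ with $\det G_T\ne0$, and let $m=|T|$. Skew-symmetry implies that $\det G_T>0$. Choose a distinct player $k_\alpha$ for each $\alpha\in T$. Fix pure strategies for the other players, and let $x\in\Delta^{N-m}$ be their distribution. For $p\in(0,1)^T$ and $\alpha=(i,j)$, let $k_\alpha$ play $e_i+p_\alpha r_\alpha$. Write $y^k(p)$ for the average strategy of player $k$'s opponents.

The indifference conditions are

$$r_\alpha\cdot b^{k_\alpha}=-r_\alpha\cdot Ay^{k_\alpha}(p),\qquad\alpha\in T.$$

Since $G_{\alpha\alpha}=0$, the right side is an affine function of $p$ with the invertible linear part $-G_T/(N-1)$. Next, $d_{(i,j)}(a)$ is the density of $b_j-b_i$ at $a_i-a_j$, multiplied by the conditional probability that $i$ and $j$ are then optimal. Changing variables from the bias differences to $p$, we find that a Nash equilibrium of the specified form exists with probability

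$$\frac{\det G_T}{(N-1)^m}\int_{(0,1)^T}\ \prod_{\alpha\in T}d_\alpha\big(Ay^{k_\alpha}(p)\big)\prod_{k\text{ pure}}\Big(s^k\cdot\tilde B(y^k(p))\Big)\,dp.\tag{9}$$

By uniqueness, different specifications give almost surely disjoint events. The randomizing players can be chosen in $N!/(N-m)!\sim N^m$ ways.

Fix $\eta\in(0,1)$, and keep only those $x$ in a neighborhood of $x^*$ so small that the first product in (9) exceeds $(1-\eta)\prod_{\alpha\in T}d_\alpha$ for large $N$. Let $v(p)$ be the sum of the $m$ mixed strategies. A pure player using $i$ faces

$$\frac{(N-m)x+v(p)-e_i}{N-1}.$$

This satisfies (4), with population size $N-m$ and offset $v(p)-(m-1)x$. For each $p$, the sum of the second product over the retained pure profiles therefore tends to $\lambda=1/\det(I-J)$. Applying Fatou's lemma and letting $\eta\to0$, we see that the right side of (8) bounds the limit inferior of the left side from below. This is trivially true when $\det G_T=0$ as well.

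Finally, expansion in principal minors gives

$$\sum_{T\subset\mathcal E}t^{|T|}\det G_T\prod_{\alpha\in T}d_\alpha=\det(I+t\operatorname{diag}(d)G)=\prod_h(1+t^2\omega_h^2).$$

Setting $t=1$ shows that the finitely many lower bounds sum to one, so each is a limit. Dividing the identity by $\det(I-J)$ gives the generating function of the limiting number of randomizing players. ■

To illustrate, take Rock-Paper-Scissors with payoffs $0$ and $\pm1$, and logit choice with noise level $\varepsilon$. Then $d_\alpha=1/(9\varepsilon)$, and $\det G_T=9$ for each of the three sets $T$ with two elements. So $\det(I-J)=1+1/(3\varepsilon^2)$. In the limit, the equilibrium is pure with probability $3\varepsilon^2/(1+3\varepsilon^2)$, and otherwise exactly two players randomize.

## 5. Supermodular Games

In supermodular games equilibria always exist, and the question is whether they are unique. Near a stable rest point, the limiting probability of uniqueness turns out to be the reciprocal of the limiting mean. We order profiles player by player, and use the convention $0^0=1$.

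**Theorem 5.1:** *Let $A$ be supermodular, and let $U$ be an isolating neighborhood of a linearly stable rest point $x^*$.*

*(i) With probability tending to one, there are a smallest and a largest equilibrium in $U$.*

*(ii) $P(Z^N(U)=1)\to1/\lambda=e^{\theta\operatorname{tr}J}\det(I-J)$.*

*(iii) For $\alpha=(i,j)\in\mathcal E$, let $m^N_\alpha$ be the number of players who use $i$ at the smallest equilibrium in $U$ and $j$ at the largest. For each $m\in\mathbf Z_+^{\mathcal E}$, we have $P(m^N=m)\to\pi(m)/\lambda$, where*

$$\pi(m)=\prod_{\alpha\in\mathcal E}e^{-d_\alpha(Gm)_\alpha}\,\frac{\big[d_\alpha((Gm)_\alpha-\theta G_{\alpha\alpha})\big]^{m_\alpha}}{m_\alpha!}.$$

*These limits sum to one.*

The idea is as follows. There are $\lambda$ equilibria on average and exactly one of them is the largest, so a typical equilibrium is the largest with probability $1/\lambda$. It is the smallest with the same probability. These two events depend on different marginal players, and so are independent in the limit. The probability of uniqueness is thus $\lambda\cdot\lambda^{-2}$.

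*Proof:* Linear stability implies that $\det(I-J)>0$, so Section 3 applies.

(*i*) Order states by stochastic dominance: $x\le y$ if $y-x$ has nonnegative coordinates in the basis $\{e_{i+1}-e_i\}$ of $\mathbf R^n_0$. Write $x\ll y$ if these coordinates are positive. By (1) and the positivity of $G$, the matrix of $J$ in this basis is strictly positive. It therefore has a Perron eigenvalue $\rho>0$ with eigenvector $v\gg0$, and stability gives $\rho<1$.

For small $\eta>0$, the states $x^\pm=x^*\pm\eta v$ satisfy $x^-\ll\tilde B(x^-)$ and $\tilde B(x^+)\ll x^+$. The order interval $O=[x^-,x^+]$ is then a neighborhood of $x^*$ contained in $U\cap U_0$.

Let $s^\pm$ be the profile of the players' best responses to $x^\pm$. By the law of large numbers, $x(s^\pm)\to\tilde B(x^\pm)$ in probability. So with probability tending to one, every profile $s\in[s^-,s^+]$ has $x(s)$ and all $y^k(s)$ in $O$. The best response map on profiles is monotone, and on this event it sends the lattice $[s^-,s^+]$ into itself. By Tarski's theorem it has a smallest and a largest fixed point there.

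By Theorem 3.1, with probability tending to one every equilibrium in $U\cup U_0$ has all $y^k(s)$ in $O$, and hence belongs to this lattice. This proves (*i*), and allows us to take $U=U_0$ below.

(*ii*) Call a set of Poisson points *upward* if all of its types are upward, and define *downward* sets likewise. If $M$ is upward, then $r_\alpha\cdot Az(M)\le0$ for each downward $\alpha$, so all downward points satisfy (5) automatically. Thus the upward self-enforcing sets are determined by the upward processes alone. Symmetrically, the downward ones are determined by the downward processes.

Let $q_+$ be the probability that no nonempty upward set is self-enforcing, and define $q_-$ analogously. By (6), the expected number of maximal equilibria in $U_0$ tends to $\lambda q_+$. By (*i*), this number equals one with probability tending to one. It is also bounded by the uniformly integrable $Z^N(U_0)$. Hence $\lambda q_+=1$, and similarly $\lambda q_-=1$.

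Applying the same reasoning to the equilibria which are both maximal and minimal gives $P(Z^N(U_0)=1)\to\lambda q_+q_-=1/\lambda$.

(*iii*) Let $t_\alpha=(Gm)_\alpha$. By (5), an upward self-enforcing set with $m_\alpha$ points of each type $\alpha\in\mathcal E$ exists if and only if each process $\alpha$ has exactly $m_\alpha$ points in $(0,t_\alpha]$, all of them below $t_\alpha-\theta G_{\alpha\alpha}$. This event has probability $\pi(m)$, and on it the set $M$ is unique.

Condition on this event, and shift the remaining points of each type $\alpha\in\mathcal E$ down by $t_\alpha$. The result is a fresh copy of the upward processes. For an upward set $M'$ of remaining points, $M\cup M'$ is self-enforcing exactly when $M'$ is self-enforcing in the shifted copy, since adding $M'$ only relaxes the conditions on the members of $M$. So $M$ is maximal among the upward self-enforcing sets with conditional probability $q_+$.

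Now apply (6) to the property "$s$ is minimal, and some maximal equilibrium above $s$ differs from it by the counts $m$." As in (*ii*), we obtain

$$P(m^N=m)\to\lambda\,q_-\,\pi(m)\,q_+=\pi(m)/\lambda.$$

These limits sum to at most one. Since $K$ is finite, some upward self-enforcing set is maximal, so $\sum_m\pi(m)q_+\ge1$. The sum is therefore one. ■

The identity $\sum_m\pi(m)=\lambda$ obtained here is an instance of Good's (1960) multivariate Lagrange formula.

**Corollary 5.2:** *Let $A$ be supermodular, and suppose that (P) has a unique rest point, which is regular. Then the probability that $\Gamma^N$ is solvable by iterated strict dominance tends to*

$$e^{\operatorname{tr}J}\det(I-J)=\exp\Big(-\sum_{h\ge2}\tfrac1h\operatorname{tr}J^h\Big)\in(0,1).$$

*Proof:* Regularity implies that the Perron eigenvalue $\rho$ is not one. If $\rho>1$, then $\tilde B(x^+)\gg x^+\gg x^*$ for small $\eta$, and iterating the monotone map $\tilde B$ from $x^+$ produces a second rest point. So $\rho<1$, the rest point is linearly stable, and Theorem 5.1 applies with $U=\Delta$ and $\theta=1$.

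The game $\Gamma^N$ is supermodular. Its smallest and largest serially undominated profiles are therefore pure Nash equilibria (Milgrom and Roberts (1990, Theorem 5)). Hence it is dominance solvable exactly when $Z^N(\Delta)=1$. The series converges because $\rho<1$, and its terms are positive because $J$ has a positive matrix on $\mathbf R^n_0$. ■

Under the same assumptions, the number of players whose choices are not determined by iterated dominance is $\sum_\alpha m^N_\alpha$. Theorem 5.1(*iii*) gives its limiting distribution.

## 6. Evolution in a Finite Diverse Population

Suppose now that players receive revision opportunities from independent rate one Poisson clocks. A revising player switches to the strategy with the largest component of $u^k(s)$. The initial profile is arbitrary, and may depend on the biases. Given the biases, this defines a Markov process $S_t$ whose absorbing states are the equilibria. Let $\tau^N\le\infty$ be the time at which it is absorbed.

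In two of the classes studied by HS, absorption is certain for familiar reasons. If $A$ is symmetric and $\theta=1$, then $\Gamma^N$ is a finite potential game (Monderer and Shapley (1996)). If $A$ is supermodular, an equilibrium can be reached from any profile by first exhausting the upward revisions and then the downward ones. The other two classes behave differently.

**Theorem 6.1:** *Suppose that $A$ is zero sum, or that $A$ has an interior ESS and $\theta=0$. Then for any initial profiles,*

$$\lim_{N\to\infty}P(\tau^N\le4\ln N)=\lim_{N\to\infty}P(\tau^N<\infty)=\frac1{\det(I-J)}.$$

In view of Theorem 4.1, we must show that play quickly finds the equilibrium when there is one, although it is a single profile among $n^N$. The proof uses the players' total regret, a finite population counterpart of Hofbauer's (2000) Lyapunov function. Regret falls exponentially until only a bounded number of players are out of place. From there a short sequence of revisions reaches the equilibrium.

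## 7. Conclusion

We studied finite populations whose payoff disturbances are drawn once. The linearization of the perturbed best response dynamics, which is normally used to test stability, also determines the limiting mean number of exact equilibria near a regular rest point. In zero sum games this mean is the limiting probability that play comes to rest. At linearly stable rest points of supermodular games, its reciprocal is the limiting probability of local uniqueness.

For general potential games, and for games with an interior ESS when $\theta=1$, Theorem 3.3 characterizes the limit law at regular rest points, but we have not found a closed form. Our results do not cover rest points with $\det(I-J)=0$. How the number of equilibria grows at such bifurcation points remains to be determined.

## Appendix

Given a profile $s$, let $P_s$ be the law of the biases conditional on $s$ being an equilibrium, and let $E_s$ be the corresponding expectation. Let $\mathbf Z^n_0=\mathbf Z^n\cap\mathbf R^n_0$. For $z\in\mathbf Z^n_0$, let $H(z)$ be the number of players for whom two components of $u^k(s)+Az$ differ by at most $2\kappa$. The letter $c$ denotes positive constants which do not depend on $N$ and may change from line to line.

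**Lemma 1:** *Uniformly in $N$, $s$, $k$, $j$, $z$, and $t\ge0$:*

*(i) $P_s(\mu^k_j\le t)\le ct/N$.*

*(ii) $P_s(\text{player }k\text{ has two margins}\le t)\le ct^2/N^2$.*

*(iii) $P_s(H(z)\ge t)\le ce^{-t}$.*

*Proof:* Under $P_s$ the biases remain independent. Each is conditioned on an event of probability at least $\min_i\min_{x\in\Delta}\tilde B_i(x)>0$.

Suppose that $s^k=e_i$. Given $b^k_i$, the event $0<\mu^k_j\le t$ confines $b^k_j$ to an interval of length $t/(N-\theta)$. Since $f$ is bounded, (*i*) and (*ii*) follow. For the same reason, each player is counted in $H(z)$ with probability at most $c/N$. Hence $E_se^{H(z)}$ is bounded, which gives (*iii*). ❑

### The Proof of Proposition 3.2

Write $s=s_N$. All players who use $i$ at $s$ face the same vector $a=Ay^k(s)$. For $\alpha=(i,j)$, equation (1) gives

$$\sum_{k:\,s^k=e_i}P_s(\mu^k_j\le t)=Nx_i(s)\,\frac{C_i(a)-C_i\big(a+\frac t{N-\theta}e_j\big)}{C_i(a)}=t\,(d_\alpha+o(1)).\tag{10}$$

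The error vanishes as $N\to\infty$, $x(s)\to x^*$, and $t/N\to0$. We call $z=N(x(s')-x(s))$ the *displacement* of a profile $s'$.

*Step 1: Large displacements.* Fix a nonzero $z\in\mathbf Z^n_0$, and let $t_\alpha=r_\alpha\cdot Az$. Let $s^k+\xi^k$ be the vertex which is optimal for the vector $u^k(s)+Az$, and let $\xi=\sum_k\xi^k$.

Suppose that player $k$ uses $i$ and has at most one margin below $\max_\alpha t_\alpha$. Then $\xi^k=r_{(i,j)}$ exactly when $\mu^k_j<t_{(i,j)}$. So by (10), Lemma 1(*ii*), and (1),

$$E_s\xi=\sum_{\text{all moves }\alpha}(d_\alpha+o(1))\max(t_\alpha,0)\,r_\alpha+O(|z|^2/N)=Jz+o(|z|)$$

as $N\to\infty$, $x(s)\to x^*$, and $|z|/N\to0$.

By regularity, there is a $\gamma>0$ with $|z-Jz|\ge4\gamma|z|$ on $\mathbf R^n_0$. Choose $\eta>0$, independently of the sequence $s_N$, so that $|E_s\xi-Jz|\le\gamma|z|$ whenever $|z|\le\eta N$ and $N$ is large. Let $U_0$ be an isolating ball around $x^*$ of radius at most $\eta/2$.

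Suppose that $s'$ is an equilibrium in $U_0$ with displacement $z$. For large $N$ we have $|z|\le\eta N$. By (2), $s'^k=s^k+\xi^k$ unless $k$ is counted in $H(z)$. Thus $|z-\xi|\le2H(z)$, and so

$$4\gamma|z|\le|z-Jz|\le2H(z)+|\xi-E_s\xi|+\gamma|z|.$$

It follows that $H(z)\ge\gamma|z|$ or $|\xi-E_s\xi|\ge\gamma|z|$.

By Lemma 1(*i*), each coordinate of $\xi$ is a sum of independent variables bounded by one, with total variance at most $c|z|$. Bernstein's inequality and Lemma 1(*iii*) therefore bound the probability of each alternative by $ce^{-|z|/c}$. Summing over $z$, we find that for all large $N$ and all $\bar z\ge1$,

$$P_s(\text{some equilibrium in }U_0\text{ has displacement longer than }\bar z)\le\epsilon(\bar z),\tag{11}$$

where $\epsilon(\bar z)\to0$ as $\bar z\to\infty$.

*Step 2: Bounded displacements.* Fix $\bar z$, and choose $\bar t>\kappa+\max\{|r_\alpha\cdot Az|:\alpha\in\mathcal E,\ |z|\le\bar z\}$. The thresholds in (5), for $z\in\mathbf Z^n_0$ with $|z|\le\bar z$, divide $(0,\bar t]$ into finitely many intervals which do not depend on $N$.

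By Lemma 1(*ii*), with probability tending to one no player has two margins in $(0,\bar t]$. By (10), Lemma 1, and the Poisson limit theorem, the numbers of margins of each type in each interval converge jointly to the corresponding Poisson counts. Couple the two models so that these counts agree with probability tending to one, and match margins with points within each type and interval.

Consider a profile whose displacement $z$ has $|z|\le\bar z$. It lies in $U_0$ when $N$ is large. By (2), a player who stays at $i$ is optimizing exactly when $\mu^k_j>r_{(i,j)}\cdot Az$ for all $j\ne i$. A player who makes the move $\alpha=(i,j)$ prefers $j$ to $i$ exactly when $\mu^k_j<r_\alpha\cdot A(z-\theta r_\alpha)$. In that case her other margins exceed $\bar t$, so she prefers $i$ to every third strategy, and $j$ is optimal.

Margins and points above $\bar t$ always satisfy the condition for staying, and never the condition for moving. Hence the equilibria with $|z|\le\bar z$ correspond exactly to the self-enforcing sets with $|z(M)|\le\bar z$.

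*Step 3: Conclusion.* Apply Step 2 with a radius $\bar z'>\bar z$, use (11), and let $\bar z'\to\infty$. This shows that a self-enforcing set with $|z(M)|>\bar z$ exists with probability at most $\epsilon(\bar z)$. Those with $|z(M)|\le\bar z$ are subsets of the finitely many points in $(0,\bar t]$. So $K$ is almost surely finite.

The coupling of Step 2 has properties (*i*) and (*ii*) with probability at least $1-2\epsilon(\bar z)-o(1)$. Letting $\bar z$ grow sufficiently slowly with $N$ completes the proof. ■

### The Proof of Theorem 6.1

By Theorem 4.1, it is enough to show that the probability that an equilibrium exists but $\tau^N>4\ln N$ tends to zero.

Call an equilibrium *$L$-good* if its margins and the associated counts $H$ satisfy these conditions:

(G1) For each $t\ge0$, at most $L(1+t)$ players have a margin of at most $t$.

(G2) $H(z)\le L+|z|^{1/2}$ for all $z\in\mathbf Z^n_0$.

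(G3) No player has two margins of at most $N^{1/4}$.

**Lemma 2:** *The probability that there is an equilibrium which is not $L$-good is at most $\epsilon_L+cN^{-1/2}$, where $\epsilon_L\to0$ as $L\to\infty$.*

*Proof:* Since $EZ^N(\Delta)\le1$, it suffices to bound the probability of failure under each $P_s$. By Lemma 1(*i*) and Chernoff's bound, the count in (G1) at an integer $t\ge1$ exceeds $Lt$ with probability at most $e^{(c-L)t}$. Summing over $t$ handles (G1). By Lemma 1(*iii*), (G2) fails with probability at most $ce^{-L}\sum_z e^{-|z|^{1/2}}$. By Lemma 1(*ii*), (G3) fails with probability at most $cN^{-1/2}$. ❑

Now fix biases with an $L$-good equilibrium $s^*$. From here on, probabilities refer to the clocks, and constants depend only on $A$ and $L$. For a profile $s$, let $\ell(s)$ be the number of *deviators*, the players with $s^k\ne s^{*k}$. Let $w(s)$ be the number of players who are not best responding. Define the total regret

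$$R(s)=\sum_k\Big(\max_i u^k_i(s)-s^k\cdot u^k(s)\Big).$$

By (7), every $s\ne s^*$ satisfies

$$R(s)\ge\sum_k(s^{*k}-s^k)\cdot u^k(s)\ge\sum_k(s^{*k}-s^k)\cdot u^k(s^*)>0.\tag{12}$$

Each deviator contributes at least her smallest margin to the last sum. By (G1), the $m$th smallest of these contributions is at least $m/L-1$. Hence $R\ge\ell^2/(2L)-\ell$.

Payoff differences at $s$ are within $\kappa\ell$ of their values at $s^*$. So a player who is not best responding either is a deviator or has a margin of at most $\kappa\ell$. We conclude that

$$\ell\le c(1+R)^{1/2},\qquad w\le\ell+L(1+\kappa\ell)\le c(1+R)^{1/2}.\tag{13}$$

**Lemma 3:** *There is a constant $c_1>0$ such that $E(R(S_t)\mid S_0=s)\le e^{-3t/4}R(s)+2c_1$ for all $s$ and $t$.*

*Proof:* Let $\sigma^k$ be player $k$'s best response at $s$, and let $\delta^k=\sigma^k-s^k$. Call $k$ *nearly indifferent* if two components of $u^k(s)$ differ by at most $\kappa$. Let $z=N(x(s)-x(s^*))$, so that $|z|\le2\ell$. By (2), (G2), and (13), the number of nearly indifferent players is at most $H(z)\le c(1+R)^{1/4}$.

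Suppose that player $l$ switches to $\sigma^l$, producing the profile $s'$. Let $g^k=\max_i u^k_i(s')-\sigma^k\cdot u^k(s')$. Then $0\le g^k\le\kappa$, and $g^k=0$ unless $k$ is nearly indifferent. The new regret of player $l$ is $g^l$, while the regret of each $k\ne l$ changes by $\delta^k\cdot A\delta^l+g^k$.

Sum over the $w$ players who would switch, and let $\zeta=\sum_k\delta^k$. The generator $\mathcal L$ of the process satisfies

$$\mathcal LR\le-R+\zeta\cdot A\zeta-\sum_l\delta^l\cdot A\delta^l+\kappa wH(z).$$

Since $\zeta\cdot A\zeta\le0$, we obtain

$$\mathcal LR\le-R+\kappa w(1+H(z))\le-R+c(1+R)^{3/4}\le-\tfrac34R+c_1.$$

The state space is finite, so the claim follows from Dynkin's formula. ❑

**Lemma 4:** *There is a constant $p\in(0,1)$ such that for all large $N$, $P(S_1=s^*\mid S_0=s)\ge p$ whenever $R(s)\le8c_1$.*

*Proof:* By (13), $\ell(s)$ is at most some integer constant $\ell_0$. Take $N$ with $N^{1/4}>\kappa\ell_0$. By (G3), across all profiles with $\ell\le\ell_0$, each player $k$ has at most one best response other than $s^{*k}$.

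By (12), at any profile other than $s^*$ some deviator is not best responding. Let such a deviator revise, and repeat. The number of deviators never increases. A deviator who revises either returns to $s^{*k}$ or adopts her one alternative. If she is selected a second time, she must return. So $s^*$ is reached within $2\ell_0$ steps.

Along this path the total jump rate is at most $w_0=\ell_0+L(1+\kappa\ell_0)$, and each prescribed jump has rate one. The process therefore completes the path by time one with probability at least $p=e^{-w_0}/(2\ell_0)!$. ❑

We combine Lemmas 3 and 4 using a weighted Lyapunov function, as in Hairer and Mattingly (2011). Let $\eta=p/(4c_1)$, and define

$$Y(s)=\mathbf 1_{\{s\ne s^*\}}+\eta R(s).$$

Note that $e^{-3/4}<\frac12$. If $s\ne s^*$ and $R(s)\le8c_1$, the two lemmas give

$$E(Y(S_1)\mid S_0=s)\le1-\tfrac p2+\tfrac12\eta R(s).$$

If $R(s)>8c_1$, then $\eta R(s)>2p$, and Lemma 3 gives

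$$E(Y(S_1)\mid S_0=s)\le1+\tfrac34\eta R(s).$$

In both cases, and trivially at $s^*$, it follows that

$$E(Y(S_1)\mid S_0=s)\le(1-\tfrac p6)\,Y(s).\tag{14}$$

With probability at least $1-N^{-1/10}$, every player has had a revision opportunity by time $1.1\ln N$. On this event each current strategy was optimal at some earlier profile, so each player's regret is at most $\kappa N$, and $R\le\kappa N^2$. By Lemma 3, after a further $\frac83\ln N$ time units the conditional expectation of $Y$ is bounded by a constant. More than $\frac15\ln N$ time units then remain before time $4\ln N$. Hence (14) yields

$$P(\tau^N>4\ln N)\le N^{-1/10}+c\,(1-\tfrac p6)^{\lfloor(\ln N)/5\rfloor}.$$

This bound tends to zero, uniformly over initial profiles and over biases with an $L$-good equilibrium. Applying Lemma 2, and letting first $N$ and then $L$ tend to infinity, proves the theorem. ■

## References

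Aldous, D. (1989). *Probability Approximations via the Poisson Clumping Heuristic*. New York: Springer.

Amiet, B., A. Collevecchio, M. Scarsini, and Z. Zhong (2021). "Pure Nash Equilibria and Best-Response Dynamics in Random Games," *Math. Oper. Res.* **46**, 1552-1572.

Blume, L. E. (1993). "The Statistical Mechanics of Strategic Interaction," *Games Econ. Behav.* **5**, 387-424.

Daskalakis, C., and C. Papadimitriou (2007). "Computing Equilibria in Anonymous Games," arXiv:0710.5582.

Ellison, G., and D. Fudenberg (2000). "Learning Purified Mixed Equilibria," *J. Econ. Theory* **90**, 84-115.

Ely, J. C., and W. H. Sandholm (2005). "Evolution in Bayesian Games I: Theory," *Games Econ. Behav.* **53**, 83-109.

Good, I. J. (1960). "Generalizations to Several Variables of Lagrange's Expansion, with Applications to Stochastic Processes," *Proc. Cambridge Philos. Soc.* **56**, 367-380.

Hairer, M., and J. C. Mattingly (2011). "Yet Another Look at Harris' Ergodic Theorem for Markov Chains," in *Seminar on Stochastic Analysis, Random Fields and Applications VI*. Basel: Birkhäuser.

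Hofbauer, J. (2000). "From Nash and Brown to Maynard Smith: Equilibria, Dynamics, and ESS," *Selection* **1**, 81-88.

Hofbauer, J., and W. H. Sandholm (2001). "Evolution and Learning in Games with Randomly Disturbed Payoffs," Working Paper 0205, Department of Economics, University of Vienna.

Hofbauer, J., and W. H. Sandholm (2002). "On the Global Convergence of Stochastic Fictitious Play," *Econometrica* **70**, 2265-2294.

Hofbauer, J., and W. H. Sandholm (2007). "Evolution in Games with Randomly Disturbed Payoffs," *J. Econ. Theory* **132**, 47-69.

Kalai, E. (2004). "Large Robust Games," *Econometrica* **72**, 1631-1665.

Lacker, D., and K. Ramanan (2019). "Rare Nash Equilibria and the Price of Anarchy in Large Static Games," *Math. Oper. Res.* **44**, 400-422.

McLennan, A. (2005). "The Expected Number of Nash Equilibria of a Normal Form Game," *Econometrica* **73**, 141-174.

Menzel, K. (2016). "Inference for Games with Many Players," *Rev. Econ. Stud.* **83**, 306-337.

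Milgrom, P., and J. Roberts (1990). "Rationalizability, Learning, and Equilibrium in Games with Strategic Complementarities," *Econometrica* **58**, 1255-1277.

Monderer, D., and L. Shapley (1996). "Potential Games," *Games Econ. Behav.* **14**, 124-143.

Pęski, M. (2025). "Random Utility Coordination Games on Networks," *Theor. Econ.* **20**, 583-622.

Rinott, Y., and M. Scarsini (2000). "On the Number of Pure Strategy Nash Equilibria in Random Games," *Games Econ. Behav.* **33**, 274-293.

Rosinberg, M. L., G. Tarjus, and F. J. Pérez-Reche (2008). "Stable, Metastable and Unstable States in the Mean-Field Random-Field Ising Model at T = 0," *J. Stat. Mech.*, P10004.

Sandholm, W. H. (1998). "Simple and Clever Decision Rules for a Model of Evolution," *Econ. Letters* **61**, 165-170.

Young, H. P. (1998). *Individual Strategy and Social Structure*. Princeton: Princeton University Press.
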